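# On the total variation convergence of measure pre-conditionings for general parametric generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every generative model given by a program of $s$ operations (arithmetic, comparisons, square roots, exponentials and logarithms) with unknown real parameters can be learned in total variation from $\mathrm{poly}(s)\log(1/\varepsilon)/\varepsilon^2$ samples. Nothing is assumed about the size of the parameters, the conditioning of the model, the existence of densities or the law of the features. For ReLU generators of bounded depth with $W$ weights and $U$ neurons, the worst-case sample complexity is $WU/\varepsilon^2$ up to logarithms, although their VC dimension is nearly linear in $W$. We apply the result to measure pre-conditioning and domain adaptation.

## 1 Introduction

Sánchez García [1] proposes to train a learning agent on a modified measure $\pi_n$, called a *measure pre-conditioning*, in place of the empirical measure. Convergence in total variation is especially useful for this purpose, because it controls all bounded losses at once. The obstacle is the theorem of Devroye and Györfi [2] that no estimator converges in total variation for every distribution. The remedy in [1] is kernel smoothing, which requires a density.

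Many laws used to model data have no density. They are outputs of a network fed with noise, and they may live on a low-dimensional set that moves with the weights. An arbitrarily small change of weights can then produce a mutually singular law. This is why Wasserstein GANs [3] gave up total variation.

We show that all these models can nevertheless be learned in total variation, with a number of samples polynomial in the size of the network. The theorem covers ReLU and sigmoid networks, softmax attention, normalization layers, mixtures, and diffusion samplers with finitely many steps. It holds uniformly over all real weights.

### 1.1 Organization of this document

Section 2 states the main theorems. Section 3 develops two tools, a rounding lemma and a counting bound. Section 4 builds the estimator. Section 5 determines the rate for ReLU networks, and Section 6 gives the consequences for learner recovery and domain adaptation.

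### 1.2 Relation to literature

Barron, Györfi and van der Meulen [4] obtained consistency in total variation when the non-atomic part of the law has a known dominating measure. Our models are undominated.

Finite-sample guarantees are known for particular generators:

- Gaussian mixtures, with no dependence on condition numbers [5];
- invertible or injective networks [6, 7];
- one-layer ReLU networks [8].

The closest result we know is that of Jalal, Kang, Uppal, Ramchandran and Price [9]. They learn a one-layer conditional ReLU model in total variation, with no assumption on the features, and treat deep models when the internal activations are observed. We allow any depth and observe only features and outputs. To our knowledge, no bound uniform in the weights was available for general sigmoid generators.

For classification, polynomial bounds for general programs are due to Goldberg and Jerrum [10] and to Karpinski and Macintyre [11]. Our main theorem is their counterpart for distribution learning.

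Several ingredients are borrowed. The estimator is a version of Yatracos's minimum distance method [12, 13]. Adapting the discriminators to the generator is the strategy of [6]. Slicing a measure to study its image is the stratification method of [14]. Bounding VC dimension by counting connected components follows [10, 11], and bounds like Lemma 7 can also be obtained by the methods of [15].

### 1.3 Necessity of an argument without nets or likelihoods

For $u$ uniform on $(0,1)$, the laws of $(\theta,u)$ are pairwise singular as $\theta$ varies. So even this model has neither a countable net nor a dominating measure.

Yatracos's method needs neither, but it does need a VC bound for the sets on which one law exceeds another. For a generator, these sets compare *integrals over fibres*. The program does not compute those integrals, so [10, 11] do not apply. Theorem 2 will show that the VC dimension of the generator itself gives the wrong answer.

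## 2 Samplers as measure pre-conditioners

We write $\mathrm{TV}(\pi,\pi')=\sup_E|\pi(E)-\pi'(E)|$, and $\|\cdot\|$ for the total mass norm of a signed measure. The letters $C,c$ denote positive absolute constants.

### 2.1 Formulation of the problem

**Definition 1 (Program).** A *program of size $s$* is a list of real registers $z_1,\dots,z_s$. The first registers are inputs. Each other register is a constant, a sum or product of two earlier registers, or one of
$$\operatorname{sign}t,\qquad 1/t,\qquad \sqrt t,\qquad \log t,\qquad e^t$$
applied to an earlier register. The argument $t=0$ is *illegal* for $1/t$, and $t\le0$ is illegal for $\sqrt t$ and $\log t$. An illegal argument gives the value $0$. Some registers are designated as outputs.

**Definition 2 (Sampler).** A *sampler* is a program whose inputs are parameters $\theta\in\mathbb R^W$, features $x\in\mathbb R^p$ and a seed $u\in(0,1)^k$. Its output is $G_\theta(x,u)\in\mathbb R^d$. Let $P_\theta^x$ be the law of the output for a uniform seed. For a law $\mu$ of the features, put $\mu P_\theta(dx,dy)=\mu(dx)P_\theta^x(dy)$.

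We take $W,k\ge1$. The case $p=0$ is unconditional generation.

**Problem 1 (Pre-conditioning by a sampler).** Given $n$ independent observations $(x_i,y_i)$ from an unknown law $\pi$ with first marginal $\mu$, find $\hat\theta$ such that $\mu P_{\hat\theta}$ is close to $\pi$ in total variation.

### 2.2 Main Theorems

**Theorem 1 (Every sampler is learnable in total variation).** *For every sampler of size $s$ and every $n\ge2$ there is an estimator $\hat\theta$, a Borel function of the sample and of $n$ independent seeds, with the following property. For every law $\pi$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\mathrm{TV}(\mu P_{\hat\theta},\pi)\le 3\inf_\theta \mathrm{TV}(\mu P_\theta,\pi)+C\sqrt{\frac{s^8+s^2\log n+\log(1/\beta)}{n}}.\tag{1}$$

**Theorem 2 (Order of convergence for ReLU generators).** *Count inputs and outputs among the neurons, and biases among the weights.*

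*(a) For a ReLU network with $L\ge1$ hidden layers, $U$ neurons and $W\ge U$ weights, (1) holds with $WUL\log(Un)$ in place of $s^8+s^2\log n$.*

*(b) Let $C\le U\le W\le U^2$. There is a ReLU architecture with three hidden layers, no features, at most $U$ neurons and at most $W$ weights, for which every estimator $\pi_n$ satisfies*
$$\sup_\theta \mathbf E_\theta\,\mathrm{TV}(\pi_n,P_\theta)\ge c\min\{1,\sqrt{WU/n}\}.$$

As classifiers, the networks in (b) have VC dimension $O(W\log W)$ [16]. Learning the law of a network can therefore take nearly $U$ times more data than classification with the same architecture.

**Remark 1 (Gaussian seeds).** The polar rejection method, stopped after $O(\log(kn))$ trials per coordinate, is a program whose law is within $1/n$ of the standard Gaussian on $\mathbb R^k$. Hence Theorem 1 holds for Gaussian seeds, with $s$ replaced by $Cs\log(sn)$.

**Idea 1.** The parameters cannot be rounded, but part of the seed can. Where the generator has rank $r$, we keep $r$ well-chosen seed coordinates and round the others to a grid. A mesh of $2^{-\mathrm{poly}(s)}\varepsilon$ changes the output law by at most $\varepsilon$, whatever the parameters. Fibre integrals then become finite sums, and we can count the ways in which those sums compare.

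## 3 A mathematical framework for singular generators

### 3.1 Background and Notation

An *exponential polynomial of complexity at most $m$* is a polynomial of degree at most $m$ in at most $m$ real variables and their exponentials. We use three published results.

- **Khovanskii's bound** [17; 18, §3]. The common zero set of finitely many exponential polynomials of complexity at most $m$, in the same variables, has at most $2^{Cm^2}$ connected components.
- **O-minimality** [19, 20]. The real exponential field is o-minimal. Consequently its definable sets are Borel, and definable families of non-empty sets have definable selections. Two points in one component of a definable set are joined within it by a continuous path that is $C^1$ outside a finite set.
- **The VC inequality** [13]. For a definable family of sets of VC dimension $V\ge1$, with probability at least $1-\beta$, all empirical frequencies on $n$ independent observations are within $C\sqrt{(V+\log(1/\beta))/n}$ of their probabilities.

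The *sign vector* of an input lists the signs of all registers. Fix a sign vector $\sigma$ that occurs. Replace every sign gate, and every gate whose argument is illegal according to $\sigma$, by the constant it outputs. We call the resulting program the *branch* $\sigma$. It is analytic on the open set where its remaining arguments are legal, and it agrees with the original program at inputs with sign vector $\sigma$.

**The derivative of a program at an input always means the derivative of that input's branch.** By the chain rule, a program of size $O(ks)$ computes the derivatives with respect to $k$ inputs.

Each non-input register of a branch satisfies one *branch equation*, of one of the forms
$$z_j=\text{const},\quad z_j=z_a+z_b,\quad z_j=z_az_b,\quad z_jz_a=1,\quad z_j^2=z_a,\quad e^{z_j}=z_a,\quad z_j=e^{z_a}.$$
A vector with signs $\sigma$ solves these equations exactly when it is a run of the program. At such a vector, their Jacobian in the non-input registers is triangular and invertible.

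**Lemma 3 (Tameness).** *For each $S$ there is $B\le2^{CS^2}$ such that every program of size at most $S$ has the following properties.*

*(a) If all inputs but one are fixed, the remaining line splits into at most $B$ intervals, possibly points, on which the sign vector is constant.*

*(b) On such a line, every register $z$ satisfies $\int|z'|\,\mathbf 1_{|z|\le R}\le2RB$ for all $R>0$.*

*(c) If all inputs except $u\in\mathbb R^k$ are fixed and $F$ consists of $k$ registers, then $F=0$ has at most $B$ solutions with $\partial_uF$ invertible.*

*Proof.* Impose the sign $\sigma_j$ by the equation $z_j=0$, or by $z_jt_j^2=\sigma_j$ with a new variable $t_j$. Together with the branch equations, this writes the inputs with sign vector $\sigma$ as a projection of a zero set of complexity $O(S)$. There are at most $3^S$ sign vectors, so Khovanskii's bound gives (a).

Adding the equation $z=t$ bounds by $B$ the number of components of every level set of $z$ on the line. On each interval of (a), $z$ is analytic. For all but finitely many $t$, the level set therefore has at most $B$ points. Integrating this count over $t\in[-R,R]$ gives (b).

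A solution in (c), together with its run, is a nondegenerate solution of the square system formed by $F=0$ and the branch equations. It is isolated, so Khovanskii's bound applies again. ∎

### 3.2 Rounding the seed

Fix $\theta,x$ and write $G=G_\theta(x,\cdot)$. At each seed $u$, apply Gaussian elimination to $DG(u)$. Always choose a remaining entry of largest modulus as pivot, and break ties in a fixed order. Let $I(u)$ be the set of pivot columns and $O(u)$ the set of pivot rows. Both have size $r=\operatorname{rank}DG(u)$, and the corresponding minor is non-zero. Put
$$J(u)=\sqrt{\det\big(D_IG(u)^{\top}D_IG(u)\big)}>0,$$
where $D_IG$ consists of the columns in $I=I(u)$. An empty determinant equals $1$.

For $j\notin I(u)$, let $\xi^j(u)$ be the vector in $\ker DG(u)$ whose $j$-th coordinate is $1$ and whose other coordinates outside $I(u)$ vanish. The normalized pivot rows are in echelon form and have entries of modulus at most $1$. Back substitution therefore gives
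$$|\xi_i^j(u)|\le2^k.\tag{2}$$

One program of size $O(s^3)$ computes $G$, $DG$, $J$, all the $\xi^j$, and the indicators of $I$ and $O$. Indeed, sign gates produce the indicator of each pivot, and each elimination step then takes $O(dk)$ operations. Fix $S=Cs^3$ with $C$ large, and take $B$ from Lemma 3.

For $I\subseteq\{1,\dots,k\}$, let $A_I=\{u\in(0,1)^k:I(u)=I\}$. Write $u=(w,v)$ with $w=u_I$ and $v=u_{I^c}$. Define the *slice measure*
$$P_{I,v}(E)=\operatorname{Leb}_{|I|}\{w:(w,v)\in A_I,\ G(w,v)\in E\}.$$
Here $\operatorname{Leb}_0$ is a unit mass, and $P_{I,v}=0$ for $v$ outside the cube. By Fubini's theorem, $P_\theta^x=\sum_I\int P_{I,v}\,dv$.

**Lemma 4 (Slices vary slowly in total variation).** *There are numbers $K_I\ge0$ with $\sum_IK_I\le K:=4k4^kB$ such that, for all $h\in\mathbb R^{I^c}$,*
$$\int\|P_{I,v+h}-P_{I,v}\|\,dv\le K_I|h|_1.$$

*Proof.* Fix $j\notin I$ and $\Phi\in C_c^1(\mathbb R^d\times\mathbb R^{I^c})$. Put $\Psi(u)=\Phi(G(u),u_{I^c})$. Since $DG\,\xi^j=0$, at every point of $A_I$ we have
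$$(\partial_{v_j}\Phi)(G(u),u_{I^c})=\sum_{i=1}^k\xi_i^j(u)\,\partial_i\Psi(u).\tag{3}$$

Each term on the right is integrable. To see this, note that for some $R$ depending on $\Phi$,
$$|\partial_i\Psi|\le C_\Phi\Big(1+\sum_l|\partial_iG_l|\,\mathbf 1_{|G_l|\le R}\Big),$$
and apply (2) and Lemma 3(b).

We may therefore integrate the $i$-th term along lines parallel to the $i$-th axis. Up to finitely many points, such a line meets $A_I$ in at most $B$ open intervals of constant sign vector. On each such interval $E$, all registers are analytic and branch derivatives along the line are ordinary derivatives. Integrating by parts on compact subintervals and passing to the limit gives
$$\Big|\int_E\xi_i^j\,\partial_i\Psi\Big|\le\|\Phi\|_\infty\Big(2\sup_E|\xi_i^j|+\int_E|\partial_i\xi_i^j|\Big).\tag{4}$$

By (2) and Lemma 3(b), the sum over the intervals of one line is at most $4\cdot2^kB\|\Phi\|_\infty$. Integrate over the lines and sum over $i$. With $K_I=4k2^kB$, (3) yields
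$$\Big|\iint\partial_{v_j}\Phi(y,v)\,P_{I,v}(dy)\,dv\Big|\le K_I\|\Phi\|_\infty.$$

Apply this to the translates $\Phi(y,v-th)$ and integrate over $t\in[0,1]$:
$$\Big|\iint\Phi(y,v)\,(P_{I,v+h}-P_{I,v})(dy)\,dv\Big|\le K_I|h|_1\|\Phi\|_\infty.$$
Taking the supremum over $\|\Phi\|_\infty\le1$ finishes the proof. ∎

The bound involves no norm of $G$ or of its derivatives, and no lower bound on $J$. This is what makes Theorem 1 uniform in the parameters.

Fix $\varepsilon\in(0,1)$ and put $\delta=1/\lceil kK/\varepsilon\rceil$. For an offset $\omega\in[0,\delta)^k$, define the *rounded measure*
$$Q_{\theta,\omega}^x=\sum_I\ \sum_{m\in\mathbb Z^{I^c}}\delta^{k-|I|}P_{I,\,\omega_{I^c}+\delta m}.$$

**Proposition 5 (Rounding).** *For every $\theta$ and $\mu$ there is an offset $\omega$ such that $\|\mu P_\theta-\mu Q_{\theta,\omega}\|\le\varepsilon$.*

*Proof.* Fix $x$ and $I$, and let $H=[0,\delta)^{I^c}$. The contribution of $I$ to $P_\theta^x-Q_{\theta,\omega}^x$ is
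$$\sum_m\int_H\big(P_{I,\,\omega_{I^c}+\delta m+h}-P_{I,\,\omega_{I^c}+\delta m}\big)\,dh.$$
For a uniform offset, its expected norm is at most
$$\frac1{|H|}\int_H\int\|P_{I,v+h}-P_{I,v}\|\,dv\,dh\le K_Ik\delta.$$
Sum over $I$ and integrate against $\mu$. The error averaged over $\omega$ is at most $\varepsilon$, so some offset achieves this bound. ∎

Call $u\in(0,1)^k$ a *grid preimage* of $y$ for $(\theta,\omega,x)$ if $G(u)=y$ and $u_j\in\omega_j+\delta\mathbb Z$ for every $j\notin I(u)$. It has three attributes:

- its *rank* $r=|I(u)|$;
- its *weight* $\delta^{k-r}/J(u)$;
- its *label* $(I,O,m)$, where $I=I(u)$, $O=O(u)$ and $u_{I^c}=\omega_{I^c}+\delta m$.

There are at most $N_0=2^{k+d}\delta^{-k}$ possible labels.

**Lemma 6 (Densities are finite sums).** *Every $y$ has at most $BN_0$ grid preimages. If $q_r(y)$ is the total weight of those of rank $r$, then*
$$Q_{\theta,\omega}^x=\sum_rq_r\,\mathcal H^r,$$
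*where $\mathcal H^r$ is $r$-dimensional Hausdorff measure.*

*Proof.* A grid preimage with label $(I,O,m)$ solves the $k$ equations
$$G_O(u)=y_O,\qquad u_{I^c}=\omega_{I^c}+\delta m.\tag{5}$$
Their Jacobian determinant is, up to sign, the pivot minor. So Lemma 3(c) allows at most $B$ preimages per label.

Split each slice according to the sign vector. On each resulting Borel piece, $G$ agrees with an analytic map whose Jacobian along the slice is $J>0$. The area formula gives the stated densities. ∎

### 3.3 Counting configurations of roots

**Lemma 7 (Complements of projections).** *Let $q_1,\dots,q_N\ge0$ be exponential polynomials of complexity at most $m$ in $\vartheta\in\mathbb R^D$ and further variables $\zeta$. Suppose $q_i\to\infty$ as $|\zeta|\to\infty$, locally uniformly in $\vartheta$. Then the complement of*
$$\Sigma=\{\vartheta:q_i(\vartheta,\zeta)=0\text{ for some }i,\zeta\}$$
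*is open and has at most $(N+1)^{D+1}2^{CD^2m^2}$ components.*

*Proof.* Add the function $q_0=1+|\zeta|^2$ and put $f(\vartheta)=\min_{i,\zeta}q_i(\vartheta,\zeta)$. Then $f$ is continuous, $0\le f\le1$, and $\Sigma=\{f=0\}$. For a component $\Omega$ of $\{f>0\}$ and $b\in\mathbb R^D$, let
$$\varphi_\Omega(b)=\max_{\vartheta\in\Omega}\Big(\log f(\vartheta)-\tfrac12|\vartheta|^2+b\cdot\vartheta\Big).$$
The maximum is attained, since the objective tends to $-\infty$ at $\partial\Omega$ and at infinity.

The function $\varphi_\Omega$ is convex, and wherever it is differentiable its gradient is a maximizer, hence lies in $\Omega$. Two finite convex functions have equal gradients almost everywhere on the set where they agree. There are countably many components, so we can fix $b$ for which all the values $\varphi_\Omega(b)$ are distinct.

Let $\vartheta$ be a maximizer and put $t=\log f(\vartheta)$. The pairs $(i,\zeta)$ attaining $f(\vartheta)$ form a compact set, and each satisfies $\nabla_\zeta q_i=0$. The convex hull of the corresponding vectors $e^{-t}\nabla_\vartheta q_i-\vartheta+b$ contains $0$. Otherwise some direction would have positive inner product with all of them, and the objective would increase in that direction.

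By Carathéodory's theorem, there are pairs $(i_j,\zeta_j)$ and numbers $\lambda_j$, for $0\le j\le D$, such that
$$q_{i_j}(\vartheta,\zeta_j)=e^t,\quad \nabla_\zeta q_{i_j}(\vartheta,\zeta_j)=0,\quad \sum_j\lambda_j=1,\quad \sum_j\lambda_j\nabla_\vartheta q_{i_j}(\vartheta,\zeta_j)=e^t(\vartheta-b).\tag{6}$$

For fixed indices, (6) defines a zero set of complexity $O(Dm)$. Along any $C^1$ arc in this set, the first two equations give $e^t\dot t=\nabla_\vartheta q_{i_j}\cdot\dot\vartheta$. Averaging with the $\lambda_j$ gives $\dot t=(\vartheta-b)\cdot\dot\vartheta$.

Thus $t-\frac12|\vartheta|^2+b\cdot\vartheta$ is constant on each component of the zero set, and it takes at most $2^{CD^2m^2}$ values. Every $\varphi_\Omega(b)$ is such a value for one of the $(N+1)^{D+1}$ choices of indices. ∎

Now consider $N$ programs of size at most $S$, with inputs $(\vartheta,u)\in\mathbb R^D\times\mathbb R^k$ and outputs $F_a\in\mathbb R^k$ and $g_a\in\mathbb R$. A *root* at $\vartheta$ is a pair $(a,u)$ with $F_a=0$ and $g_a>0$. Its *weight* is $g_a$. Assume that $\partial_uF_a$ is invertible at every root.

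Fix an integer $M\ge1$. Call two parameter values *equivalent* if there is a bijection between their roots that preserves the index $a$ and all relations
$$Mg\ge\ell g',\qquad \ell=1,\dots,M,$$
between the weights $g,g'$ of two roots.

**Proposition 8 (Counting).** *There are at most $(NM)^{CD}2^{CD^2S^2}$ equivalence classes.*

*Proof.* Take finitely many pairwise inequivalent parameter values, and call them *witnesses*.

For each program, and each of its branches $\sigma$ in which $g_a>0$, form the square system consisting of the branch equations and $F_a=0$. Its unknown $z$ consists of $u$ and the non-input registers. Let $\Delta$ be its Jacobian determinant. Roots correspond bijectively to those nondegenerate solutions whose sign vector is the $\sigma$ of their system.

By Khovanskii's bound, there are finitely many nondegenerate solutions at the witnesses. Choose $\eta>0$ so small that at all of them:

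- $\Delta^2>\eta$ and $|z|^2<1/\eta$;
- every non-zero register has modulus greater than $\eta$;
- every non-zero difference $Mg-\ell g'$, formed from two solutions at the same witness, has modulus greater than $\eta$.

At an arbitrary $\vartheta$, call a solution *regular* if $\Delta^2\ge\eta$ and $|z|^2\le1/\eta$. Let $\Sigma$ be the set of $\vartheta$ at which one of the quantities
$$\Delta^2-\eta,\qquad |z|^2-1/\eta,\qquad (\text{a register})\pm\eta,\qquad Mg-\ell g'+\eta\tag{7}$$
vanishes on a regular solution or on a pair of regular solutions. No witness belongs to $\Sigma$.

*Witnesses lie in different components of $\Sigma^c$.* Over $\Sigma^c$, both inequalities defining regularity are strict. By the implicit function theorem, the projection from regular solutions to parameters is a local homeomorphism there. It is also proper, so it is a finite covering over each component.

A path in $\Sigma^c$ between two witnesses therefore lifts to a bijection between their nondegenerate solutions, system by system. The quantities (7) keep their signs along the lifts. By the choice of $\eta$, at a witness these signs determine the exact sign vector and all relations $Mg\ge\ell g'$. So the bijection restricts to an equivalence between the roots, which is impossible.

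*The number of components is bounded.* The set $\Sigma$ is a union of at most $(N3^S)^2(2S+2+M)$ sets, indexed by two systems and one quantity in (7). Express regularity of each of the two solutions by
$$\Delta^2-\eta=t_1^2,\qquad 1/\eta-|z|^2=t_2^2,$$
with new variables, and add the squares of all the equations. The result is a non-negative exponential polynomial of complexity $O(S)$.

On a sublevel set of this polynomial, with $\vartheta$ bounded, the second regularity equation bounds $z$ and $t_2$, and the first then bounds $t_1$. Lemma 7 therefore applies and bounds the number of witnesses. ∎

## 4 Discriminators and non-parametric estimation

### 4.1 A small class of sets that measures total variation

Put $M=\lceil2BN_0/\varepsilon\rceil$.

**Definition 3 (Discriminator).** Given $(\theta,\omega)$ and $(\theta',\omega')$, define a set $A$ of points $(x,y)$ as follows. Collect the grid preimages of $y$ for both pairs. If there are none, then $(x,y)\notin A$. Otherwise keep only those of the smallest rank that occurs. Let $g_a$ and $g_b'$ be their weights on the two sides, and let $g^*$ be the largest of all these weights. Put $(x,y)\in A$ exactly when
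$$\sum_a\lfloor Mg_a/g^*\rfloor>\sum_b\lfloor Mg_b'/g^*\rfloor.$$

Let $\mathcal A$ be the family of all these sets. Let $\mathcal B$ be the family of sets
$$\{(x,u):(x,G_{\theta''}(x,u))\in A\},\qquad A\in\mathcal A,\quad\theta''\in\mathbb R^W.$$
Both families are definable, because the number of grid preimages is bounded.

**Theorem 9 (Discriminators for total variation).** *For all $\mu,\theta,\theta'$,*
$$\mathrm{TV}(\mu P_\theta,\mu P_{\theta'})\le\sup_{A\in\mathcal A}|\mu P_\theta(A)-\mu P_{\theta'}(A)|+8\varepsilon.\tag{8}$$
*The families $\mathcal A$ and $\mathcal B$ have VC dimension at most $C(s^8+s^2\log(1/\varepsilon))$.*

*Proof.* Choose $\omega,\omega'$ by Proposition 5, and let $A$ be the corresponding discriminator. Fix $x$, and let $q_r,q_r'$ be the densities from Lemma 6.

The function $q_r+q_r'$ is $\mathcal H^r$-integrable, so the set where it is positive is null for every $\mathcal H^{r'}$ with $r'>r$. Let $r(y)$ be the least $r$ with $q_r(y)+q_r'(y)>0$, when there is one. The two rounded measures then have densities $q(y)=q_{r(y)}(y)$ and $q'(y)=q'_{r(y)}(y)$ with respect to the single measure $\sum_r\mathcal H^r|_{\{r(y)=r\}}$.

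The difference of the two sums in Definition 3 is within $2BN_0\le\varepsilon M$ of $M(q-q')/g^*$. Wherever membership in $A$ disagrees with the inequality $q>q'$, we therefore have
$$|q-q'|\le\varepsilon g^*\le\varepsilon(q+q').$$

Write $Q=\mu Q_{\theta,\omega}$ and $Q'=\mu Q_{\theta',\omega'}$. Each has mass at most $2$. Integrating in $y$ and $x$ gives
$$(Q-Q')(E)\le(Q-Q')(A)+4\varepsilon\quad\text{for every Borel }E.$$
Replacing the rounded measures by the original ones on both sides costs at most $4\varepsilon$. This proves (8).

For the VC bound, fix $n$ points and let $\vartheta=(\theta,\omega,\theta',\omega',\theta'')$, which has dimension $D\le5s$. For each point, each of the two sides and each label $(I,O,m)$, form a program with the following outputs:

- $F$ is the vector of differences in (5);
- $g=\delta^{k-|I|}/J(u)$ if $u$ is in the cube, has pivots $(I,O)$ and satisfies $G(u)=y$, and $g=0$ otherwise.

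For $\mathcal A$, the point $(x,y)$ consists of constants. For $\mathcal B$, the program first computes $y=G_{\theta''}(x_i,u_i)$ from the fixed point $(x_i,u_i)$.

These are at most $2nN_0$ programs of size at most $S$. Their roots are nondegenerate and are exactly the grid preimages. The equivalence class of $\vartheta$ determines the ranks, identifies a root of largest weight, and determines each integer $\lfloor Mg/g^*\rfloor$. Hence it determines which of the $n$ points are accepted.

If the points are shattered, Proposition 8 gives
$$2^n\le(2nN_0M)^{CD}2^{CD^2S^2}.$$
Here $S=O(s^3)$ and $\log B=O(s^6)$, so $\log(N_0M)=O(s^7+s\log(1/\varepsilon))$. Solving for $n$ proves the bound. ∎

### 4.2 The recipe: how to choose the measure

Take $\varepsilon=n^{-1/2}$ and draw independent uniform seeds $u_1,\dots,u_n$. Let $\hat\pi$ be the empirical measure of the observations. Let $\hat\pi_\theta$ be that of the synthetic observations $(x_i,G_\theta(x_i,u_i))$. Choose
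$$\hat\theta\in\operatorname*{arg\,min}_\theta\|\hat\pi-\hat\pi_\theta\|_{\mathcal A},\qquad\text{where }\|\rho\|_{\mathcal A}=\sup_{A\in\mathcal A}|\rho(A)|.$$
This is adversarial training against the class $\mathcal A$. The objective is definable and takes finitely many values, so a Borel minimizer exists.

*Proof of Theorem 1.* Let $V$ be the bound in Theorem 9, and put $e=C\sqrt{(V+\log(1/\beta))/n}$. Apply the VC inequality to $\mathcal A$ under $\pi$, and to $\mathcal B$ under the law of $(x_i,u_i)$. With probability at least $1-\beta$,
$$\|\hat\pi-\pi\|_{\mathcal A}\le e,\qquad\sup_\theta\|\hat\pi_\theta-\mu P_\theta\|_{\mathcal A}\le e.$$
On this event, minimality gives $\|\mu P_{\hat\theta}-\pi\|_{\mathcal A}\le\mathrm{TV}(\mu P_\theta,\pi)+4e$ for every $\theta$. By (8),
$$\begin{aligned}\mathrm{TV}(\mu P_{\hat\theta},\pi)&\le\|\mu P_{\hat\theta}-\mu P_\theta\|_{\mathcal A}+8\varepsilon+\mathrm{TV}(\mu P_\theta,\pi)\\&\le3\,\mathrm{TV}(\mu P_\theta,\pi)+4e+8\varepsilon.\end{aligned}$$
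Take the infimum over $\theta$. ∎

## 5 Example: ReLU networks

### 5.1 The upper bound

*Proof of Theorem 2(a).* We repeat the construction with a better choice of pivots. Choose $(I,O)$ to maximize the modulus of the minor among those of size $\operatorname{rank}DG$, breaking ties in a fixed order. Cramer's rule then gives $|\xi_i^j|\le1$.

For fixed $\theta$, the matrix $DG$ depends only on the activation pattern, that is, on the signs of the pre-activations. Up to finitely many points, a line splits into at most $(U+1)^L$ intervals of constant pattern. Each interval lies in one $A_I$ and contributes at most $2\|\Phi\|_\infty$ in (4).

Thus Lemma 4 holds with $K=2k(U+1)^L$, and $\log(1/\delta)=O(L\log(U/\varepsilon))$. Each label and pattern admit at most one grid preimage, so we may use $B=3^U$ in Lemma 6 and in the definition of $M$. The proof of (8) is unchanged.

To bound the VC dimension, fix one point. For $\mathcal B$, its output $y$ is one of at most $3^U$ polynomial vectors in $\theta''$, selected by polynomial sign conditions. Fix that choice, a side, a label and an activation pattern. The system (5) is now linear, so its solution is a rational function of $\vartheta$ of degree $U^{O(1)}$.

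Whether this solution is a grid preimage with the prescribed label and pattern is decided by the signs of:

- the pre-activations, and the coordinates of $u$, $1-u$ and $G(u)-y$;
- the minors of $DG$, and the differences of their squares.

Since $J^2$ is polynomial, each relation $Mg\ge\ell g'$ is also a polynomial inequality after squaring and clearing denominators. Membership of the point is therefore decided by the signs of $(2^UN_0M)^{O(1)}$ polynomials of degree $U^{O(1)}$ in $D\le5W$ variables.

By Warren's theorem [10], $N\ge D$ polynomials of degree at most $\Delta$ in $D$ variables have at most $(8e\Delta N/D)^D$ sign vectors. Hence both VC dimensions are
$$O\big(W(U+\log(N_0M))\big)=O\big(WUL\log(U/\varepsilon)\big).$$
The argument of Section 4.2 completes the proof. ∎

### 5.2 The lower bound

A shallow network cannot read many digits of one of its weights. A shallow generator can avoid doing so: it draws a number whose digits it already knows, adds the weight, and outputs the sum.

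*Proof of Theorem 2(b).* Let $1\le m'\le m$, with $m$ large. For a binary array $t=(t_{abl})$, indexed by $1\le a\le m$, $1\le b\le m'$ and $0\le l<m$, set
$$\Theta_{ab}=\sum_lt_{abl}4^l.$$

Draw $a,b,l$ and $R\in\{0,\dots,4^m-1\}$ uniformly and independently. Draw an independent bit $\chi$ with mean $\frac12-\gamma$, where $0<\gamma\le\frac14$. Let $\rho_t$ be the law of
$$\big(a,\ b,\ l,\ Z,\ \operatorname{bit}_{2l+1}(R)\oplus\chi\big),\qquad Z=R+\Theta_{ab}\bmod4^m,$$
where $\operatorname{bit}_j$ is the binary digit of value $2^j$.

*These laws are hard to learn.* The first four coordinates are uniform, whatever $t$ is. Given them, the last is a bit with mean $\frac12\pm\gamma$. Hence $\mathrm{KL}(\rho_t\|\rho_{t'})\le16\gamma^2$.

The function $\operatorname{bit}_{2l+1}$ is a square wave of period $4^{l+1}$. A shift by $h$ changes it with probability $2\operatorname{dist}(h/4^{l+1},\mathbb Z)$. If $t_{abl}\ne t'_{abl}$, then $(\Theta_{ab}-\Theta'_{ab})/4^{l+1}$ is within $1/12$ of $\pm1/4$ modulo $1$, so that probability is at least $1/3$. With $H=m^2m'$ we obtain
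$$\mathrm{TV}(\rho_t,\rho_{t'})\ge\frac{2\gamma}{3}\cdot\frac{d_{\mathrm{Ham}}(t,t')}{H}.$$

The Varshamov–Gilbert bound supplies $e^{cH}$ arrays at pairwise Hamming distance at least $H/8$. Take $\gamma$ to be a small constant times $\min\{1,\sqrt{H/n}\}$. Fano's inequality then shows that the minimax risk over the $\rho_t$ is at least $c\gamma$.

*Three hidden layers generate them.* Use $2m$ seed coordinates for the bits of $R$, and four more for $a,b,l,\chi$.

1. The first layer approximates each of the $O(m)$ required seed thresholds by a difference of two steep ReLUs. Outside an event of arbitrarily small probability $\tau$, this gives exactly the bits and the one-hot encodings of $a,b,l$. Each is an affine function of at most four neurons.
2. For each $j\le m'$, the second layer computes
$$\operatorname{ReLU}\Big(\sum_i\Theta_{ij}\mathbf 1_{a=i}-4^m(1-\mathbf 1_{b=j})\Big).$$
These values sum to $\Theta_{ab}$. It also computes $\operatorname{ReLU}(\mathbf 1_{l=j}+\operatorname{bit}_{2j+1}(R)-1)$ for $0\le j<m$, and these sum to the selected bit. It copies $a,b,l,R,\chi$.
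3. For the integer $T=R+\Theta_{ab}$, the third layer provides
$$Z=T-4^m\big(\operatorname{ReLU}(T-4^m+1)-\operatorname{ReLU}(T-4^m)\big).$$
It computes the exclusive or as the absolute difference of two bits, and copies $a,b,l$.

The architecture has $O(m)$ neurons and $O(mm')$ weights, and its law is within $\tau$ of $\rho_t$. For fixed $n$, letting $\tau\to0$ transfers the lower bound to the network. Finally choose $m\asymp U$ and $m'\asymp W/U$ within the two budgets. Then $H\ge cWU$. ∎

## 6 Learner recovery and domain adaptation

Let $\mathcal T_d$ be the total variation closure of the set of all laws on $\mathbb R^d$ produced by samplers without features.

Histograms with finitely many boxes are sampler laws, and so are finite mixtures of sampler laws. Pushing forward does not increase total variation. So $\mathcal T_d$ contains the image of every absolutely continuous law under every program, and all countable mixtures of such images. In particular it contains all discrete laws and all laws with a density.

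**Corollary 1 (One pre-conditioner for all generative models).** *There is a sequence of randomized estimators $\pi_n$ such that, for every law $\pi$ on $\mathbb R^d$, almost surely,*
$$\limsup_n\mathrm{TV}(\pi_n,\pi)\le3\inf_{\rho\in\mathcal T_d}\mathrm{TV}(\rho,\pi).$$
*If $\pi\in\mathcal T_d$, then almost surely the following holds for all bounded measurable losses and all classes of measurable agents at once: any $o(1)$-minimizers of the $\pi_n$-risk have excess $\pi$-risk tending to zero.*

*Proof.* After turning constants into parameters, there are countably many samplers. Let $G^{(j)}$ run the first $j$ of them and use one more parameter to select an output. Choose $j_n\to\infty$ so slowly that $G^{(j_n)}$ has size at most $n^{1/10}$ for large $n$. Apply Theorem 1 with $\beta=n^{-2}$, and then the Borel–Cantelli lemma.

For a loss with values in $[0,1]$, every agent's two risks differ by at most $\mathrm{TV}(\pi_n,\pi)$. An $\eta$-minimizer therefore has excess risk at most $2\,\mathrm{TV}(\pi_n,\pi)+\eta$. Other bounded losses follow by scaling. ∎

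**Corollary 2 (Transfer under a common conditional law).** *Let source and target laws $\pi^s,\pi^t$ have the same conditional law of $y$ given $x$, as in Assumption 1 of [1]. Suppose their feature laws satisfy $\mu^t\le\kappa\mu^s$. Fit $\hat\theta$ on source data, and let $\mathcal E$ be the right side of (1). With probability at least $1-\beta$, for every loss with values in $[0,1]$ and every class of agents, each risk minimizer under $\mu^tP_{\hat\theta}$ has target excess risk at most $2\kappa\mathcal E$.*

*Proof.* For two laws with the same first marginal, total variation is the integral of the conditional total variation. Hence $\mathrm{TV}(\mu^tP_{\hat\theta},\pi^t)\le\kappa\,\mathrm{TV}(\mu^sP_{\hat\theta},\pi^s)$. Conclude as in Corollary 1. ∎

## 7 Conclusions and further work

Singular supports and ill-conditioned weights do not prevent learning in total variation: the length of the generating program bounds the number of samples needed. The results are statistical and treat observations as exact real numbers. We do not claim an efficient algorithm, and statistical-query lower bounds are known already for shallow ReLU generators [21].

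**Open Question 1.** What is the correct power of $s$ in Theorem 1? Taking $W\asymp U$ in Theorem 2 shows that it is at least $2$. We have not tried to optimize the upper bound $8$.

**Open Question 2.** What is the exact rate for ReLU generators whose seed dimension is much smaller than their width?

## References

[1] J. Sánchez García. On the impact of measure pre-conditionings on general parametric ML models and transfer learning via domain adaptation. arXiv:2403.02432, 2024.

[2] L. Devroye, L. Györfi. No empirical probability measure can converge in the total variation sense for all distributions. *Ann. Statist.* 18, 1990.

[3] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.

[4] A. Barron, L. Györfi, E. van der Meulen. Distribution estimation consistent in total variation and in two types of information divergence. *IEEE Trans. Inform. Theory* 38, 1992.

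[5] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* 67, 2020.

[6] Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. *ICLR*, 2019.

[7] T. Liang. How well generative adversarial networks learn distributions. *JMLR* 22, 2021.

[8] S. Wu, A. Dimakis, S. Sanghavi. Learning distributions generated by one-layer ReLU networks. *NeurIPS*, 2019.

[9] A. Jalal, J. Kang, A. Uppal, K. Ramchandran, E. Price. Learning a 1-layer conditional generative model in total variation. *NeurIPS*, 2023.

[10] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[11] M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54, 1997.

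[12] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.

[13] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[14] Yu. Davydov, M. Lifshits, N. Smorodina. *Local Properties of Distributions of Stochastic Functionals*. AMS, 1998.

[15] A. Gabrielov, N. Vorobjov, T. Zell. Betti numbers of semialgebraic and sub-Pfaffian sets. *J. London Math. Soc.* 69, 2004.

[16] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.

[17] A. Khovanskii. *Fewnomials*. AMS, 1991.

[18] A. Gabrielov, N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*. Kluwer, 2004.

[19] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

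[20] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[21] S. Chen, J. Li, Y. Li. Learning (very) simple generative models is hard. *NeurIPS*, 2022.
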